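# A Short Proof That Reward-Restricted Geodesic Compression Approximately Preserves Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guo *et al.* showed that merging states that are close in the reward-restricted geodesic (RRG) metric approximately preserves the optimal policy over subgoal options. We give a short, self-contained proof of this theorem with a slightly better error bound. A subgoal option ends at a known state, so the raw and compressed problems optimize over the same sequences of subgoals. Comparing the two problems then takes one detour inequality and one scalar induction. We also show that the error bound holds without reversibility, whereas the accompanying inequality between metrics needs a symmetry condition.

**Index Terms**—Semi-Markov decision process (SMDP), reward-restricted geodesic (RRG) metric, subgoal option, state-temporal compression, reinforcement learning (RL)

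## 1 Introduction

An RL problem can be made smaller by merging states and by replacing primitive actions with temporally extended options. Guo, Yan, Su, Hu, and Chen [1] combine the two reductions. They give the agent subgoal options and merge states that are within $\epsilon$ of each other in the RRG metric. Their main result [1, Theorem 4] states that the RRG metric controls the difference between the option models of two states. It concludes that an optimal policy of the compressed problem loses at most

$$2\epsilon(1-\gamma^H)\left(\frac1{c_R}+\frac1{c_P(1-\gamma)}\right) \tag{1}$$

in the raw problem. Here $\gamma$ is the discount factor, $H$ is the number of decisions, and $c_R,c_P$ are the weights in the metric.

The route to (1) in [1] passes through an aggregation theorem for SMDPs with arbitrary options [1, Theorem 1] and a principle for converting between metrics [1, Proposition 1]. That generality is unnecessary. The duration and reward of a subgoal option may be random, but its endpoint is fixed. A policy therefore amounts to a choice of a list of subgoals, and compression only perturbs the score of each list. Our contributions are the following:

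- We prove the theorem by comparing the two scores of a single list. The comparison needs no general aggregation theorem, Bellman optimality equation, or fixed-point argument.
- The proof replaces the sum in (1) by a maximum and replaces $1/(1-\gamma)$ by the largest optimal value.
- We identify exactly where symmetry of the metric is used, and show by example that it cannot be dropped there.

Section 2 gives background and related work. Section 3 defines the compressed problem. Section 4 states and proves the theorem, and Section 5 discusses its scope.

## 2 Background and Related Work

Consider a finite Markov decision process (MDP) with state space $S$, one-step rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. Write $\Gamma(t)=(1-\gamma^t)/(1-\gamma)$, with $\gamma^\infty=0$.

### 2.1 Temporal Compression

A *subgoal option* $g$ [1], [2] follows a policy $\omega_g$ until the first time $T_g\ge1$ at which the agent is at the subgoal state $s_g$. The policy $\omega_g$ is a fastest way to get there. Time is discounted, as in the geodesic metric of [1], so $\omega_g$ minimizes $\mathbb E_s\Gamma(T_g)$ from every state $s$. Equivalently, it attains

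$$q(s,g)\triangleq\max_{\omega}\ \mathbb E_s^{\omega}\big[\gamma^{T_g}\big]\in[0,\gamma]. \tag{2}$$

We let $\omega$ range over all history-dependent policies. This agrees with the definition by stationary policies, because every finite discounted MDP has a stationary policy that is optimal among all policies from every state [3, Chapter 6].

The option is available at $s$ when its subgoal can be reached, that is, when $q(s,g)>0$. As in [1], the set $\mathcal G(s)$ of available options is nonempty. The options form an SMDP with multi-step rewards and transitions

$$R(s,g)=\mathbb E_s^{\omega_g}\sum_{t<T_g}\gamma^tr_{t+1},\qquad P(z\mid s,g)=q(s,g)\,\mathbb I[z=s_g]. \tag{3}$$

A policy over options with horizon $H$ is a sequence $\pi=(\pi_1,\dots,\pi_H)$ of possibly randomized decision rules. Its value is defined by

$$V_\pi(s)=\sum_{g\in\mathcal G(s)}\pi_1(g\mid s)\Big(R(s,g)+\sum_zP(z\mid s,g)V_{(\pi_2,\dots,\pi_H)}(z)\Big), \tag{4}$$

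where the empty policy has value zero. For $H=\infty$, take the limit of the truncations. Let $V^*$ be the optimal value for horizon $H$, and set $M\triangleq\|V^*\|_\infty$. Values are expected discounted sums of rewards in $[0,1]$, so

$$0\le V_\pi\le V^*\le M\le 1/(1-\gamma). \tag{5}$$

Konidaris *et al.* [4] used the fact that the outcome of a subgoal option is independent of its starting state to reduce high-level planning to planning in a graph. We apply the same observation to the analysis of compression error.

### 2.2 State Compression

Loss bounds for merging similar states of an MDP were given by Ferns *et al.* [5] and Abel *et al.* [6], among others. They are closely related to the simulation lemma of Kearns and Singh [7], for which Lobel and Parr [8] give a tight form and an extension to options. Two devices below come from this literature: splitting an error into a first-step term and a discounted remainder, and paying a uniform error twice when comparing maximizers.

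### 2.3 State-Temporal Compression

The closest work is [1], whose definitions we use. Abel *et al.* [9] bound the loss for several classes of joint state and option abstractions. Jothimurugan *et al.* [10] bound the loss of a conservative policy over subgoal regions, assuming that the option models vary little within each region.

In the RRG setting, similarity of the transition models must be deduced from travel times. The required detour inequality is a form of the known triangle inequality for optimal goal reaching [11], [12], [13]. We include its proof.

## 3 State-Temporal Compression Framework

**Definition 1** ([1]). *An $(\epsilon,d)$-compression is a surjection $\phi:S\to X$ such that $d(s,u)\le\epsilon$ whenever $\phi(s)=\phi(u)$.*

The condition applies to both orders of a pair, even if $d$ is asymmetric. For each $x\in X$, fix any probability distribution $w(\cdot\mid x)$ on $\phi^{-1}(x)$. The *abstract SMDP* offers at $x$ the options common to the states of $\phi^{-1}(x)$, with the averaged models

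$$R_\phi(x,g)=\sum_uw(u\mid x)R(u,g),\qquad P_\phi(y\mid x,g)=\sum_uw(u\mid x)\sum_{z\in\phi^{-1}(y)}P(z\mid u,g). \tag{6}$$

Its policies and values are defined as in (4). An abstract policy $\mu$ extends to the raw SMDP by $\mu^{\mathrm e}_i(g\mid s)=\mu_i(g\mid\phi(s))$.

## 4 Metrics for State-Temporal Compression

We recall the three distances of [1], keeping the name "metric" although two of them can be asymmetric. The weights $c_R,c_P>0$ are arbitrary here, whereas [1] sets $c_R=1/(1-\gamma)$ and $c_P=1$. Maxima over $g$ range over $\mathcal G(s)\cap\mathcal G(u)$, and an empty maximum is zero.

### 4.1 Multi-Step and Geodesic Metrics

**Definition 2.** *If $\mathcal G(s)=\mathcal G(u)$, the multi-step metric is*

$$d_{\mathrm M}(s,u)\triangleq\max_g\big\{c_R|R(s,g)-R(u,g)|+c_P\|P(\cdot\mid s,g)-P(\cdot\mid u,g)\|_1\big\}.$$

*Otherwise a large constant is added to the right-hand side.*

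**Definition 3.** *Let $\tau_u\ge0$ be the first time at which the agent is at $u$. The geodesic metric is*

$$d_{\mathrm G}(s,u)\triangleq\min_\omega\ \mathbb E_s^\omega\,\Gamma(\tau_u).$$

**Lemma 1** (Detour inequality). *For all states $s,u$ and every subgoal option $g$,*

$$q(s,g)\ \ge\ \big(1-(1-\gamma)d_{\mathrm G}(s,u)\big)\,q(u,g). \tag{7}$$

*Proof.* From $s$, follow a policy attaining $d_{\mathrm G}(s,u)$ until reaching $u$, and then follow a policy attaining $q(u,g)$. If the second stage takes $T'$ steps, then $T_g\le\tau_u+T'$. By (2) and the Markov property,

$$q(s,g)\ge\mathbb E[\gamma^{\tau_u+T'}]=\mathbb E[\gamma^{\tau_u}]\,q(u,g).$$

Finally, $\mathbb E[\gamma^{\tau_u}]=1-(1-\gamma)d_{\mathrm G}(s,u)$ by Definition 3. □

### 4.2 Reward-Restricted Geodesic Metric

**Definition 4.** *The RRG metric is*

$$d_{\mathrm{RRG}}(s,u)\triangleq\frac{c_R}{1-\gamma}\max_g|R(s,g)-R(u,g)|+c_P\,d_{\mathrm G}(s,u).$$

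**Theorem 1.** *Let $0\le\epsilon<c_P/(1-\gamma)$ and $1\le H\le\infty$.*

*(a) If $d_{\mathrm{RRG}}(s,u)\le\epsilon$ and $d_{\mathrm{RRG}}(u,s)\le\epsilon$, then $\mathcal G(s)=\mathcal G(u)$ and $d_{\mathrm M}(s,u)\le(1-\gamma)\epsilon$.*

*(b) For every $(\epsilon,d_{\mathrm{RRG}})$-compression and every optimal abstract policy $\mu$,*

$$\|V^*-V_{\mu^{\mathrm e}}\|_\infty\ \le\ 2\epsilon(1-\gamma^H)\max\Big\{\frac1{c_R},\frac M{c_P}\Big\}. \tag{8}$$

By (5), the right-hand side of (8) is at most (1). Thus (b) implies the error bound [1, Eq. (20)]. The metric inequality [1, Eq. (19)] is the symmetric case of (a), recorded in Section 4.3.

*Proof of (a).* Both $d_{\mathrm G}(s,u)$ and $d_{\mathrm G}(u,s)$ are less than $1/(1-\gamma)$. Applying (7) in both directions shows that $q(s,g)>0$ exactly when $q(u,g)>0$. Hence $\mathcal G(s)=\mathcal G(u)$.

Fix an available $g$, and name the two states so that $q(u,g)\ge q(s,g)$. Since $q(u,g)\le1$, (7) gives $q(u,g)-q(s,g)\le(1-\gamma)d_{\mathrm G}(s,u)$. By Definition 4,

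$$c_R|R(u,g)-R(s,g)|+c_P|q(u,g)-q(s,g)|\le(1-\gamma)\epsilon. \tag{9}$$

By (3), the maximum of the left-hand side over $g$ is $d_{\mathrm M}(s,u)$. □

*Proof of (b).* First let $H$ be finite, and put $\eta=(1-\gamma)\epsilon\max\{1/c_R,M/c_P\}$. We must bound the loss by $2\eta\Gamma(H)$.

*Step 1: Both problems choose among the same plans.* A *plan from $s$* is a list $\sigma=(g_1,\dots,g_n)$ with $g_i\in\mathcal G(z_{i-1})$, where $z_0=s$ and $z_i=s_{g_i}$. Merged states have the same options by (a), so these are also the lists that the abstract agent can execute from $\phi(s)$. Give the empty plan return zero. By (3) and (6), the raw and abstract returns of $g$ followed by $\sigma$ are

$$\begin{aligned}
J(s,g\sigma)&=R(s,g)+q(s,g)J(s_g,\sigma),\\
\bar J(s,g\sigma)&=\mathbb E_u\big[R(u,g)+q(u,g)\bar J(s_g,\sigma)\big],
\end{aligned} \tag{10}$$

where $u\sim w(\cdot\mid\phi(s))$.

Expanding (4) shows that $V_\pi(s)$ is the average of $J(s,\sigma)$ over plans of length $H$, with weights $\prod_i\pi_i(g_i\mid z_{i-1})$. Likewise, the abstract value of $\mu$ at $\phi(s)$ is the average of $\bar J(s,\sigma)$, with the same weights as for $\pi=\mu^{\mathrm e}$. In either problem, a policy can follow any given plan by choosing $g_i$ at decision $i$. Therefore $V^*(s)=\max_\sigma J(s,\sigma)$, and $\mu^{\mathrm e}$ puts weight only on plans that maximize $\bar J(s,\cdot)$.

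*Step 2: The two returns of a plan are close.* We claim that every plan of length $n\le H$ satisfies

$$|\bar J(s,\sigma)-J(s,\sigma)|\le\eta\Gamma(n). \tag{11}$$

This holds for $n=0$. For a plan $g\sigma$ of length $n$, write $v=J(s_g,\sigma)$ and $\bar v=\bar J(s_g,\sigma)$. We have $0\le v\le M$, since prolonging $\sigma$ to length $H$ cannot decrease its return. Subtracting the two lines of (10) gives

$$\bar J(s,g\sigma)-J(s,g\sigma)=\mathbb E_u\Big[R(u,g)-R(s,g)+\big(q(u,g)-q(s,g)\big)v\Big]+\mathbb E_u[q(u,g)]\,(\bar v-v).$$

In absolute value, the first term is at most $\eta$ by (9). The second is at most $\gamma\eta\Gamma(n-1)$ by (2) and induction. These bounds add up to $\eta\Gamma(n)$, proving (11).

*Step 3: Compare the maximizers.* Let $\sigma^*$ maximize $J(s,\cdot)$, and let $\hat\sigma$ be any plan to which $\mu^{\mathrm e}$ gives positive weight. By Steps 1 and 2,

$$V^*(s)=J(s,\sigma^*)\le\bar J(s,\sigma^*)+\eta\Gamma(H)\le\bar J(s,\hat\sigma)+\eta\Gamma(H)\le J(s,\hat\sigma)+2\eta\Gamma(H).$$

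Averaging over $\hat\sigma$ proves (8) for finite $H$.

Now let $H=\infty$. If $\phi$ merges no states, the loss is zero. Otherwise $\epsilon\ge c_P$, because distinct states have $d_{\mathrm G}\ge1$. The right-hand side of (8) is then at least $2M$, and (5) finishes the proof. □

### 4.3 State Reversibility

Guo *et al.* work under a standing reversibility assumption, whose role is to make $d_{\mathrm G}$ symmetric [1, Theorem 2]. We state it as follows: if some action leads from $s$ to $u\ne s$ with positive probability, then some action leads from $u$ to $s$ with certainty. For deterministic dynamics, this says precisely that the transition graph is undirected.

**Corollary 1.** *Suppose that $d_{\mathrm G}$ is symmetric, as it is under reversibility. If $d_{\mathrm{RRG}}(s,u)<c_P/(1-\gamma)$, then*

$$d_{\mathrm M}(s,u)\le(1-\gamma)\,d_{\mathrm{RRG}}(s,u). \tag{12}$$

*Proof.* Applying reversibility twice shows that every edge of the transition graph can be crossed with certainty in either direction. Hence $d_{\mathrm G}$ is $\Gamma$ of the graph distance, which is symmetric. Whenever $d_{\mathrm G}$ is symmetric, so is $d_{\mathrm{RRG}}$, and Theorem 1(a) applies with $\epsilon=d_{\mathrm{RRG}}(s,u)$. □

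With $c_P=1$, Corollary 1 and Theorem 1(b) give both assertions of [1, Theorem 4].

The assumption in [1] is worded informally. It might instead be read as asking only that each move can be undone with positive probability. Under that reading (12) is false, even for a symmetric transition matrix.

**Example 1.** Take states $1,\dots,5$, zero rewards, and subgoal state $1$. A single action moves left or right with probability $1/2$ each, and a blocked move leaves the agent in place. The mean time $e_i$ to go from $i$ to $i+1$ satisfies $e_1=2$ and $e_i=1+(e_{i-1}+e_i)/2$, so $e_i=2i$. By reflection, the mean time from $3$ to $2$ is $e_3=6$. As $\gamma\uparrow1$, geodesic distances converge to mean hitting times. With $c_P=1$, we obtain

$$\frac{d_{\mathrm M}(2,3)}{1-\gamma}\ge d_{\mathrm G}(3,1)-d_{\mathrm G}(2,1)\longrightarrow6,\qquad d_{\mathrm{RRG}}(2,3)=d_{\mathrm G}(2,3)\longrightarrow4.$$

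Thus (12) fails for $\gamma$ near $1$, although $d_{\mathrm{RRG}}(2,3)<1/(1-\gamma)$. Theorem 1 assumes no reversibility and remains valid here.

## 5 Conclusions and Discussions

The optimality guarantee for RRG compression follows from the two defining properties of a subgoal option. The option is fastest, which gives the detour inequality. Its endpoint is fixed, which reduces the comparison of two control problems to the scalar recursions (10). We close with three questions about scope.

*First, what has been simplified?* The general aggregation theorem has been removed from the argument. Standard proofs of such theorems compare the optimal abstract value with two value functions: the optimal raw value and the value of the extended policy. Here the single estimate (11) serves both purposes, and its induction contains no maximization and no sum over successor states. Our comparison with [1] is based on the chain of results in its main text, as we have not consulted its supplementary material. We know of no other proof of the theorem.

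*Second, does the argument cover arbitrary options?* No. If an option can end in several states, a policy can benefit from observing which one occurs, and Step 1 fails. We therefore neither use nor reprove [1, Theorem 1]. The RRG theorem concerns only subgoal options.

*Third, when is the bound informative?* Merging any two states forces $\epsilon\ge c_P$. In that case both (1) and (8) are at least the trivial bound $M$ whenever $\gamma^H\le1/2$. The content of the theorem thus lies in tasks that require few subgoals compared with $1/(1-\gamma)$, although each subgoal may take many steps to reach.
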